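# A Direct Proof of Surrogate Regret Bounds for Equalized Odds

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study equalized odds classifiers obtained by learning a score for each protected group with a strongly proper loss and then post-processing it as in Hardt et al. [4]. Brown [2] bounds the regret of this procedure by way of bipartite ranking and the area of an intersection of ROC regions. We give a short, self-contained proof which examines the regions along a single line. It yields a stronger bound: the rate improves from the fourth root of the surrogate regret to the square root, the sum over groups becomes a maximum, and no assumption on the distribution of the scores is needed.

## 1 Introduction

A classifier satisfies equalized odds if all protected groups share one false positive rate and one true positive rate. Hardt et al. [4] enforce this condition by applying a randomized threshold to a score in each group. The rates available to a group form the convex hull of its ROC curve, and one selects the cheapest point common to all of the hulls.

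Scores are usually trained with a surrogate loss, such as the logistic loss, so one would like small surrogate regret to imply small regret against the best fair classifier. Without a fairness constraint, such bounds are known for strongly proper losses. Agarwal [1] gives one for the area under the ROC curve (AUC), and Kotłowski and Dembczyński [5] give one for cost-sensitive error.

For equalized odds, Hardt et al. [4, Theorem 5.6] bound the regret by a conditional Kolmogorov distance between the score and the true class probability. Surrogate regret does not control this distance, since two distinct constant scores are at distance 1 however close they are. Xian and Zhao [9] analyze a different post-processing method in terms of $L^1$ error, but their bound grows with the reciprocal of the permitted fairness violation.

The main theorem of Brown [2, Theorem 7] is a surrogate regret bound under exact equalized odds. Its proof, the only one we know of, has four ingredients: Agarwal's AUC bound, a union bound on areas, the realization of a concave curve as an optimal ROC curve (whose derivation is omitted there), and the ranking-to-classification bound of Narasimhan and Agarwal [6].

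Our proof uses none of these. From the rates of any fair classifier, we move along a line toward the diagonal of ROC space. Each group's hull meets this line in an interval, and all of the intervals contain the diagonal point. The distance we must travel is therefore set by the worst single group, and one pointwise inequality bounds it.

That inequality is the one in the standard proof of the Neyman–Pearson lemma [7], applied to an estimated score. The plan of moving an optimal point into the learned hulls comes from Hardt et al. [4]. Measuring gaps between ROC curves along a line of negative slope is the idea of the Lévy metric, used for ROC estimation by Hajek and Kang [3]. Pleiss et al. [8] also equalize groups by mixing toward a trivial predictor. Our contribution is the choice of one line for all groups, parameterized by excess cost, which reduces the theorem to a statement about intervals.

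## 2 Preliminaries

Let $D$ be a distribution over $(X,Y,A)$, with features $X$, a label $Y\in\{0,1\}$, and a protected attribute $A$ taking finitely many values. We write $D_a$ and $\mathbb E_a$ for the distribution and expectation conditional on $A=a$, and set

$$p=\Pr[Y=1],\qquad p_a=\Pr[Y=1\mid A=a],\qquad \eta_a(x)=\Pr[Y=1\mid X=x,A=a].$$

We assume $0<p_a<1$, as the bound in [2] requires. All functions are measurable.

### 2.1 Equalized Odds

A randomized classifier is a function $h(x,a)\in[0,1]$ giving the probability of predicting 1. Its *rates* in group $a$ are the pair $(\mathbb E_a[h\mid Y=0],\ \mathbb E_a[h\mid Y=1])$.

**Definition 1** (Equalized Odds [4]). A classifier satisfies equalized odds (EO) if it has the same rates in every group.

### 2.2 ROC Curves and Feasible Predictors

**Definition 2** (Feasible Regions [4]). Given a score $s_a(x)\in[0,1]$, let $C_a(t)$ be the rates in group $a$ of the rule $\mathbb I(s_a>t)$. The feasible region of the group is

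$$H_a=\operatorname{convhull}\{C_a(t):t\in\mathbb R\}.$$

Mixing rules mixes their rates, so each point of $\bigcap_aH_a$ is attained by an EO classifier which randomizes between thresholds in each group. Since $C_a(t)=(1,1)$ for $t<0$ and $C_a(1)=(0,0)$, every $H_a$ contains the diagonal $\{(q,q):0\le q\le1\}$.

### 2.3 Cost-Sensitive Binary Classification

**Definition 3** (Cost-Sensitive Error [6]). For a cost parameter $c\in[0,1]$,

$$\mathrm{er}^{0\text{-}1,c}_D[h]=\mathbb E\big[c\,h(1-Y)+(1-c)(1-h)Y\big].$$

An EO classifier with rates $(u,v)$ therefore has error

$$L(u,v)=c(1-p)u+(1-c)p(1-v).$$

In [2, 4], points below the diagonal are discarded from $H_a$. This does not affect the minimization of $L$, because $L(u,v)\ge L(u,u)$ when $v<u$.

### 2.4 Strongly Proper Losses

**Definition 4** (Strongly Proper Composite Loss [1]). Let $\hat{\mathcal Y}\subseteq\bar{\mathbb R}$ and $\lambda>0$. A loss $\ell:\{0,1\}\times\hat{\mathcal Y}\to\bar{\mathbb R}_+$ is $\lambda$-strongly proper composite if there is a strictly increasing bijection $\psi:[0,1]\to\hat{\mathcal Y}$ such that, for all $\eta,s\in[0,1]$,

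$$\mathbb E_{Y\sim\mathrm{Bernoulli}(\eta)}\big[\ell(Y,\psi(s))-\ell(Y,\psi(\eta))\big]\ \ge\ \frac\lambda2(\eta-s)^2 .$$

In particular, $\psi\circ\eta_a$ minimizes the expected loss in group $a$. The surrogate regret of a function $f_a$ with values in $\hat{\mathcal Y}$ is thus

$$\mathrm{regret}^\ell_{D_a}[f_a]=\mathbb E_a\big[\ell(Y,f_a(X))-\ell(Y,\psi(\eta_a(X)))\big].$$

Put $s_a=\psi^{-1}\circ f_a$ and $\varepsilon_a=\mathbb E_a|\eta_a-s_a|$. As in [1], Jensen's inequality and Definition 4, applied at each $x$, give

$$\varepsilon_a\ \le\ \sqrt{\mathbb E_a(\eta_a-s_a)^2}\ \le\ \sqrt{\tfrac2\lambda\,\mathrm{regret}^\ell_{D_a}[f_a]}. \tag{1}$$

## 3 Regret Bounds for Equalized Odds

### 3.1 Learning Procedure

The procedure is that of [2, 4]:

- Learn scoring functions $F=\{f_a\}$, one per group, using a $\lambda$-strongly proper composite loss.
- Form the regions $H_a$ of the scores $s_a=\psi^{-1}\circ f_a$. As $\psi$ is strictly increasing, thresholding $s_a$ amounts to thresholding $f_a$.
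- Minimize $L$ over $\bigcap_aH_a$ and output the corresponding randomized thresholds.

**Definition 5** (EO Regret). The regret of the procedure is

$$\mathrm{regret}^{0\text{-}1,\mathrm{EO},c}_D[F]=\inf_{z\in\bigcap_aH_a}L(z)\ -\ \inf_{h\text{ satisfying EO}}\mathrm{er}^{0\text{-}1,c}_D[h],$$

where the second infimum ranges over all randomized EO classifiers $h(x,a)$.

When optimal thresholds exist, this is their regret, which is the quantity bounded in [2]. We do not need either infimum to be attained.

### 3.2 Feasible Regions Along a Line

Fix any EO classifier $h$, with rates $(u,v)$, and consider the line

$$z(d)=\Big(u+\frac d{1-p},\ v-\frac dp\Big),\qquad d\in\mathbb R .$$

The parameter $d$ is exactly the excess cost over $h$:

$$L(z(d))=L(u,v)+cd+(1-c)d=\mathrm{er}^{0\text{-}1,c}_D[h]+d. \tag{2}$$

We first bound how far along the line one group must go. Let

$$\kappa_a=\max\Big\{\frac p{p_a},\ \frac{1-p}{1-p_a}\Big\}.$$

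**Lemma 1.** *For every group $a$ and integer $n\ge1$, there is a real number $d_a\le\kappa_a(\varepsilon_a+1/n)$ with $z(d_a)\in H_a$.*

**Proof.** The line has negative slope and meets the unit square, so $(1,1)$ and $(0,0)$ lie weakly on opposite sides of it. The polygonal path through

$$C_a(-1/n)=(1,1),\quad C_a(0),\quad C_a(1/n),\quad\dots,\quad C_a(1)=(0,0)$$

therefore meets the line at some point $z(d_a)\in H_a$. This point gives the rates of a mixture $g$ of the rules with thresholds $t-1/n$ and $t$, for some $t\in[0,1]$.

Within group $a$ we have, pointwise,

$$(h-g)(s_a-t)\le 1/n .$$

Indeed, $g=1$ where $s_a>t$ and $g=0$ where $s_a\le t-1/n$, so the product is nonpositive in both cases. Elsewhere $|s_a-t|\le1/n$ and $|h-g|\le 1$. Since $\mathbb E_a[Y\mid X]=\eta_a$, it follows that

$$\mathbb E_a[(h-g)(Y-t)]=\mathbb E_a[(h-g)(\eta_a-s_a)]+\mathbb E_a[(h-g)(s_a-t)]\le\varepsilon_a+1/n .$$

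On the other hand, $h$ and $g$ have rates $z(0)$ and $z(d_a)$, so conditioning on $Y$ gives

$$\mathbb E_a[(h-g)(Y-t)]=d_a\Big[(1-t)\frac{p_a}p+t\,\frac{1-p_a}{1-p}\Big].$$

The bracket is at least $1/\kappa_a$, which proves the claim. ∎

Convexity now handles all of the groups at once.

**Lemma 2.** $\ \mathrm{regret}^{0\text{-}1,\mathrm{EO},c}_D[F]\le\min\big\{p(1-p),\ \max_a\kappa_a\varepsilon_a\big\}.$

**Proof.** Let $\bar d=p(1-p)(v-u)\le p(1-p)$. Both coordinates of $z(\bar d)$ equal $(1-p)u+pv\in[0,1]$, so $z(\bar d)$ lies in every $H_a$. With $d_a$ from Lemma 1, set

$$d=\min\{\bar d,\ \max_ad_a\}.$$

Either $d=\bar d$, or $d_a\le d\le\bar d$ for every $a$. In both cases $z(d)$ lies in every $H_a$, since these sets are convex. By (2),

$$\inf_{z\in\bigcap_aH_a}L(z)-\mathrm{er}^{0\text{-}1,c}_D[h]\ \le\ d\ \le\ \min\big\{p(1-p),\ \max_a\kappa_a(\varepsilon_a+1/n)\big\}.$$

Let $n\to\infty$ and take the supremum over EO classifiers $h$. ∎

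### 3.3 Equalized Odds Classification Regret Bounds

We can now prove the main result. Inequality (4) is Theorem 7 of [2], without its regularity assumption on the scores (Assumption A there).

**Theorem 1** (Surrogate Regret Bound for EO). *For every distribution $D$ as in Section 2, cost parameter $c\in[0,1]$, $\lambda$-strongly proper composite loss $\ell$, and set of scoring functions $F$,*

$$\mathrm{regret}^{0\text{-}1,\mathrm{EO},c}_D[F]\ \le\ \min\Big\{p(1-p),\ \max_a\kappa_a\sqrt{\tfrac2\lambda\,\mathrm{regret}^\ell_{D_a}[f_a]}\Big\}. \tag{3}$$

*In particular,*

$$\mathrm{regret}^{0\text{-}1,\mathrm{EO},c}_D[F]\ \le\ \sqrt{2p(1-p)\sum_a\frac{\sqrt2}{p_a(1-p_a)\sqrt\lambda}\sqrt{\mathrm{regret}^\ell_{D_a}[f_a]}}\,. \tag{4}$$

**Proof.** Substituting (1) into Lemma 2 gives (3). Now use $\min\{x,y\}\le\sqrt{xy}$ and $\kappa_a\le\frac1{p_a(1-p_a)}$, and bound the maximum over groups by the sum. This gives (4), even with $p(1-p)$ in place of $2p(1-p)$. ∎

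If the groups have equal base rates, then every $\kappa_a$ equals 1. The second term of (3) is then the unconstrained cost-sensitive bound of [5] for the worst group, however many groups there are.

The square root in (3) cannot be improved in general. Let all groups share one distribution in which $\eta_a=\frac12\pm\delta$ with equal probability. Take $c=\frac12$, the squared loss $(y-\hat y)^2$ on $[0,1]$, and $f_a\equiv\frac12$. Each $H_a$ is the diagonal, where $L=\frac14$, while the EO classifier $\mathbb I(\eta_a>\frac12)$ has error $\frac14-\frac\delta2$. The EO regret is thus at least $\delta/2$, and each surrogate regret is $\delta^2$.

## 4 Future Directions

Like Theorem 7 of [2], our bound concerns thresholds optimized over the true distribution. Thresholds chosen from a sample incur further error in both cost and fairness, which we have not analyzed. It would also be interesting to know whether low-noise conditions, which sharpen the AUC bounds in [1], give faster rates here. Such a condition would need to apply near the group-dependent thresholds in Lemma 1, which can differ from $c$.
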